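\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}

\title{A non-uniform Littlewood-Offord inequality for small sets and symmetric unimodal lattice variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n=v_1X_1+\cdots+v_nX_n$, where the $v_i$ are vectors in a normed space with $0<\rho\leq\|v_i\|\leq1$ and the $X_i$ are independent, each symmetric and unimodal on the even or on the odd integers. Let $A$ be a set in which all distances are less than $2\rho$. We prove the sharp inequality
$$\PP(S_n\in A)\leq \PP(D\leq X_1+\cdots+X_n<D+2),$$
where $D$ is the distance from the origin to the convex hull of $A$. For Rademacher variables and one-point sets this is the theorem of Dzindzalieta--Ju\v skevi\v cius and Luh--Xiang. The inequality also implies the conjecture of Dzindzalieta and Ju\v skevi\v cius on uniform distributions on arithmetic progressions, with a necessary parity correction. We give a version for unions of such sets beyond a lattice threshold. We also extend the bound for points to summands that are uniform on finite, possibly non-symmetric, sets obeying a majorization condition.
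\end{abstract}

\section{Introduction}

Call a random variable $X$ \textit{admissible} if it is symmetric, takes values either in $2\ZZ$ or in $2\ZZ+1$, and satisfies $\PP(X=t)\geq\PP(X=t+2)$ for all $t\geq0$. The basic examples are the uniform distributions on the progressions
$$I_m=\{-m+1,-m+3,\ldots,m-1\},\qquad m\geq1,$$
and $m=2$ gives a Rademacher variable. In what follows $X_1,\ldots,X_n$ are independent admissible variables, not necessarily with the same law, and $v_1,\ldots,v_n$ are vectors in a real normed space $E$. We put
$$S_n=v_1X_1+\cdots+v_nX_n,\qquad T_n=X_1+\cdots+X_n.$$
All values of $T_n$ have the same parity, which we call the parity of $T_n$. An interval $[D,D+2)$ contains exactly one integer of this parity. A set $A\subset E$ is \textit{$\rho$-small} if $\|y-z\|<2\rho$ for all $y,z\in A$. Points and open balls of radius $\rho$ are $\rho$-small. For non-empty $A$ we write $D(A)$ for the distance from $0$ to the convex hull of $A$.

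Suppose first that the $X_i$ are Rademacher variables. If $\|v_i\|\geq\rho>0$, then $S_n$ falls into a given $\rho$-small set with probability at most $\binom{n}{\lfloor n/2\rfloor}/2^n$. This solution of the Littlewood-Offord problem is due to Erd\H os \cite{Erdos} on the line and to Kleitman \cite{Kleitman} in normed spaces. It takes no account of where the set lies. For a single point the dependence on the position is known exactly.

\begin{theorem}[\cite{DJS,DJ,LX}]\label{known}
If the $X_i$ are Rademacher variables and $0<\|v_i\|\leq1$, then for every $x\in E$
$$\PP(S_n=x)\leq\PP(\|x\|\leq T_n<\|x\|+2).$$
\end{theorem}

Dzindzalieta, Ju\v skevi\v cius and \v Sileikis \cite{DJS} proved this on the line, where it follows from Milner's theorem on intersecting antichains \cite{Milner}. The Euclidean case is the main theorem of Dzindzalieta and Ju\v skevi\v cius \cite{DJ}, who conjectured two extensions: to all norms, and to variables that are uniform on $I_m$. Luh and Xiang \cite{LX} proved the extension to all norms. We know of no earlier result on the other conjecture. Littlewood-Offord inequalities for more general distributions can be found, for example, in \cite{Jones,LR,JK,MM}, but they are uniform in the position of the target.

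Our main result extends Theorem~\ref{known} from points to small sets, and from Rademacher variables to all admissible ones.

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent and admissible, and let $0<\rho\leq\|v_i\|\leq1$ for all $i$. Then every non-empty $\rho$-small set $A\subset E$ satisfies
\begin{equation}\label{maineq}
\PP(S_n\in A)\leq\PP\big(D(A)\leq T_n<D(A)+2\big).
\end{equation}
In particular, whenever $0<\|v_i\|\leq 1$, we have for every $x\in E$
\begin{equation}\label{point}
\PP(S_n=x)\leq\PP(\|x\|\leq T_n<\|x\|+2).
\end{equation}
\end{theorem}

The bound is attained for every choice of the $X_i$ and every $x\neq0$: take $v_i=x/k$, where $k\in[\|x\|,\|x\|+2)$ has the parity of $T_n$. For Rademacher variables \eqref{maineq} contains both Kleitman's theorem and Theorem~\ref{known}. Even in this case it is not given by projecting onto a line as in \cite{LX}, since a projection can make the weights much shorter than $\rho$. The convex hull cannot be left out of the definition of $D(A)$. Indeed, with two Rademacher variables and $v_1=1$, $v_2=\rho=3/4$, the $\rho$-small set $\{\pm1/4\}$ avoids the origin and has probability $1/2$, whereas $\PP(T_2=2)=1/4$.

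\medskip
\noindent\textbf{Remark.} Conjecture 1 of \cite{DJ} concerns variables uniform on $I_m$, $m\geq3$, and the Euclidean norm. With $j=\lfloor\|x\|\rfloor$, it proposes the bound $\PP(T_n\in\{j,j+1\})$ for even $m$ and the bound $\PP(T_n=j)$ for odd $m$. If $m$ and $j$ are both odd, the second expression is zero and the statement fails (take $n=1$, $m=3$, $v_1=1/2$, $x=1$). So the first expression has to be used for all $m$. The variable $T_n$ is again admissible, by \eqref{conv} below, so \eqref{point} proves the conjecture in this form. It also shows that $\lfloor\|x\|\rfloor$ may be replaced by $\lceil\|x\|\rceil$.

\medskip
Kleitman's theorem has a version for a union of $r$ small sets, in which the $r$ largest binomial coefficients appear. Here is a non-uniform counterpart.

\begin{theorem}\label{several}
Let $X_i$, $v_i$ and $\rho$ be as in Theorem~\ref{main}, and let $k\geq1$ be an integer with the parity of $T_n$. If $A$ is a non-empty union of $r$ sets, each $\rho$-small, and $D(A)>k-1$, then
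\begin{equation}\label{severaleq}
\PP(S_n\in A)\leq\PP(k\leq T_n<k+2r).
\end{equation}
\end{theorem}

Equality holds when all $v_i$ equal a unit vector $v$ and $A=\{kv,(k+2)v,\ldots,(k+2r-2)v\}$. For $r=1$ Theorem~\ref{main} needs only $D(A)>k-2$ (when $k\geq2$), but for $r\geq2$ even $D(A)\geq k-1$ is not enough. To see this, take two Rademacher variables, the standard basis of the Euclidean plane as weights, $A=\{(1,1),(1,-1)\}$ and $k=2$.

Letting $r\to\infty$ on the line gives $\PP(S_n>k-1)\leq\PP(T_n\geq k)$, which for Rademacher variables was proved in \cite{DJS}. For Rademacher variables on the line, \eqref{severaleq} also follows from Frankl's conjecture on intersecting families without long chains, recently proved by Li and Wu \cite{LW}. We claim no novelty for that case, and our proof does not use their result.

Lastly, for point probabilities the summands need be neither symmetric nor supported on lines.

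\begin{theorem}\label{nonsym}
For $i=1,\ldots,n$ let $V_i\subset E$ be a set of $m_i\geq1$ points such that
\begin{equation}\label{major}
\Big\|\sum_{y\in J}y\Big\|\leq|J|\,(m_i-|J|)\qquad\text{for all }J\subset V_i.
\end{equation}
Let $Y_1,\ldots,Y_n$ be independent with $Y_i$ uniform on $V_i$, and let $X_i$ be uniform on $I_{m_i}$. Then for every $x\in E$
$$\PP(Y_1+\cdots+Y_n=x)\leq\PP(\|x\|\leq T_n<\|x\|+2).$$
\end{theorem}

The $j$ largest elements of $I_m$ add up to $j(m-j)$. Thus \eqref{major} says that the values on $V_i$ of any functional of norm at most $1$ are majorized by $I_{m_i}$. For $m_i=2$ it means $V_i=\{\pm v_i\}$ with $0<\|v_i\|\leq1$, and we recover Theorem~\ref{known}. For $m_i=3$ it allows any three distinct vectors of norm at most $2$ with sum zero. The example after Theorem~\ref{main} shows that the bound is attained for each $x\neq0$. As a consequence, the linear maps $t\mapsto tv_i$ in \eqref{point} can be replaced by non-linear ones.

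\begin{corollary}\label{nonlinear}
Let $X_1,\ldots,X_n$ be independent and admissible, and let $\varphi_i:\ZZ\to E$ be odd injective maps with $\|\varphi_i(t)\|\leq|t|$. Then for every $x\in E$
$$\PP\big(\varphi_1(X_1)+\cdots+\varphi_n(X_n)=x\big)\leq\PP(\|x\|\leq T_n<\|x\|+2).$$
\end{corollary}

Theorem~\ref{main} is proved with Kleitman's partition into separated blocks \cite{Kleitman}, built from the hooks of de Bruijn, Tengbergen and Kruyswijk \cite{BTK}. The new observation is that, if the vectors are added in the right order, a short block cannot reach far in a prescribed direction. Induction on the largest weight was used on the line in \cite{DJS}, and the use of a norming functional for the target comes from \cite{LX}. For Theorem~\ref{several} we glue the hooks that come too close to the origin to their mirror images and cut the result into chains again. Theorem~\ref{nonsym} uses the linear algebra method of Stanley \cite{Stanley} and Proctor \cite{Proctor}, with a raising operator whose weights come from the slack in \eqref{major}.

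\section{Proofs}

We begin with two standard devices.

\medskip
\noindent\textit{Mixtures.} The law of an admissible $X$ is a mixture of the uniform laws on the sets $I_m$, with weights $m\big(\PP(X=m-1)-\PP(X=m+1)\big)$. Only those $m$ for which $m-1$ has the parity of $X$ receive positive weight, so passing to components does not change the parity of $T_n$. Both sides of our inequalities are linear in the law of each $X_i$. We may and do assume from now on that $X_i$ is uniform on $I_{m_i}$. Put
$$\Omega_n=I_{m_1}\times\cdots\times I_{m_n},\qquad s(u)=\sum_iu_iv_i,\qquad\sigma(u)=\sum_iu_i.$$
We call $\sigma(u)$ the \textit{level} of $u$. We allow $n=0$, in which case $\Omega_0$ is a single point and all sums are zero. Products of sets of integers carry the coordinatewise order.

\medskip
\noindent\textit{Hooks.} The rectangle $I_\ell\times I_m$ is partitioned into the chains
\begin{align*}
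H_h={}&\{(a,\,1-m+2h):\ a\in I_\ell,\ a\leq\ell-1-2h\}\\
&\cup\{(\ell-1-2h,\,t):\ t\in I_m,\ t\geq1-m+2h\},\qquad 0\leq h<\min(\ell,m).
\end{align*}
Indeed, $(a,t)$ lies in $H_h$ exactly when $2h=\min(\ell-1-a,\ t+m-1)$. The map $(a,t)\mapsto a+t$ is a bijection from $H_h$ onto $I_{\ell+m-1-2h}$. Hence
\begin{equation}\label{conv}
\mathbf 1_{I_\ell}*\mathbf 1_{I_m}=\sum_{0\leq h<\min(\ell,m)}\mathbf 1_{I_{\ell+m-1-2h}}.
\end{equation}

Properties (i) and (iii) in the next lemma are those of Kleitman's construction. Property (ii) is what makes the bound non-uniform.

\begin{lemma}\label{blocks}
Let $\|v_i\|\geq\rho>0$ for all $i$. Let $\theta\geq0$, and let $f$ be a linear functional with $|f(v_i)|\leq\theta$ for all $i$. Then $\Omega_n$ can be partitioned into non-empty blocks so that:
\begin{enumerate}
\item[(i)] $\|s(u)-s(u')\|\geq2\rho$ for distinct $u,u'$ in the same block;
\item[(ii)] $f(s(u))\geq-\theta(|B|-1)$ for every block $B$ and every $u\in B$;
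\item[(iii)] for each integer $j$, the number of points of level $j$ equals the number of blocks $B$ with $j\in I_{|B|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. The statement is invariant under permutations of the indices. It is also invariant under $v_i\mapsto-v_i$, because we can reflect the $i$-th coordinate and (iii) concerns only the sizes of the blocks. Decreasing $\theta$ strengthens (ii). So we may assume that
$$\theta=f(v_n)=\max_i|f(v_i)|.$$
Take a partition of $\Omega_{n-1}$ for the same $f$ and $\theta$. Write $m=m_n$, and choose a functional $g$ of norm $1$ with $g(v_n)=\|v_n\|$.

Let $B$ be a block of $\Omega_{n-1}$ of size $\ell$. Index its elements as $u^a$, $a\in I_\ell$, so that $g(s(u^a))$ is non-decreasing in $a$. Split $B\times I_m$ into the blocks
$$B_h=\{(u^a,t):\ (a,t)\in H_h\},\qquad |B_h|=\ell+m-1-2h.$$
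Doing this for every $B$ gives a partition of $\Omega_n$, and (iii) follows from \eqref{conv}.

Let $(a,t)\leq(a',t')$ be distinct points of $H_h$. If $t=t'$, then (i) is inherited from $B$. If $t<t'$, then
$$g\big(s(u^{a'})+t'v_n\big)-g\big(s(u^a)+tv_n\big)\geq2\|v_n\|\geq2\rho,$$
and (i) holds again. Finally, $t\geq1-m+2h$ on $H_h$, and so
$$f\big(s(u^a)+tv_n\big)\geq-\theta(\ell-1)+\theta(1-m+2h)=-\theta(|B_h|-1).$$
This is (ii).
\end{proof}

Since $|B|-1\in I_{|B|}$, property (iii) shows that $|B|-1$ has the parity of $T_n$ for every block $B$.

\begin{proof}[Proof of Theorem~\ref{main}]
Write $D=D(A)$, and let $k\in[D,D+2)$ have the parity of $T_n$. There is a functional $f$ of norm at most $1$ with $f\leq-D$ on $A$. For $D=0$ take $f=0$, and for $D>0$ separate the convex hull of $A$ from the open ball of radius $D$ about the origin. Apply Lemma~\ref{blocks} with this $f$ and $\theta=1$.

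By (i), a block $B$ contains at most one $u$ with $s(u)\in A$. If it contains one, then $|B|-1\geq D$ by (ii). By parity $|B|-1\geq k\geq0$, and hence $k\in I_{|B|}$. By (iii), the number of blocks with $k\in I_{|B|}$ is $|\Omega_n|\,\PP(T_n=k)$. This proves \eqref{maineq}. For \eqref{point} take $A=\{x\}$ and $\rho=\min_i\|v_i\|$.
\end{proof}

The next proof needs the uniform bound for several sets, which follows from the lemma as in \cite{Kleitman}. Suppose that $\|v_i\|\geq\rho$, that $A$ is a union of $L$ sets, each $\rho$-small, and that $L-1$ has the parity of $T_n$. Apply the lemma with $f=0$. A block $B$ contains at most $\min(L,|B|)=|I_L\cap I_{|B|}|$ points $u$ with $s(u)\in A$. Summing over the blocks and using (iii), we obtain
\begin{equation}\label{uniform}
\PP(S_n\in A)\leq\PP(T_n\in I_L).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{several}]
By separation it is enough to prove the following statement, which we do by induction on $n$.

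\begin{quote}
Let $\|v_i\|\geq\rho$ and $|f(v_i)|\leq1$ for all $i$, where $f$ is a linear functional. Let $k\geq1$ have the parity of $T_n$. If $A$ is a union of $r$ sets, each $\rho$-small, and $f>k-1$ on $A$, then \eqref{severaleq} holds.
\end{quote}

If $n=0$, or if all $f(v_i)$ vanish, then $\PP(S_n\in A)=0$. Otherwise we may multiply $f$ by a number at least $1$, permute the indices and change a sign so that $f(v_n)=1$ while still $|f(v_i)|\leq 1$. The condition on $A$ is preserved because $k-1\geq0$. Write $v=v_n$ and $m=m_n$, and choose a functional $g$ of norm $1$ with $g(v)=\|v\|$.

We may intersect $A$ with the finite range of $S_n$, and we may decrease $r$. So assume that $A$ is the disjoint union of non-empty finite $\rho$-small sets $A_1,A_3,\ldots,A_{2r-1}$, indexed so that $M_b=\max_{A_b}g$ is non-decreasing in $b$.

\medskip
\noindent\textit{Step 1: cells and pieces.} Consider the rectangle
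$$Q=\{1,3,\ldots,2r-1\}\times\{k-m,\,k-m+2,\ldots,k+m-2\},$$
which is a translate of $I_r\times I_m$. We call the elements of $Q\cup(-Q)$ \textit{cells}, and we call $b+c$ the \textit{label} of the cell $(b,c)$. All labels have the parity of $T_{n-1}$. To each cell we attach a $\rho$-small set, its \textit{piece}, by
$$W(b,c)=A_b+(c-k+1)v,\qquad W(-b,-c)=-W(b,c),\qquad(b,c)\in Q.$$
Conditioning on $X_n$ and using symmetry, we get
\begin{align}
2m\,\PP(S_n\in A)&=\sum_{(b,c)\in Q\cup(-Q)}\PP\big(S_{n-1}\in W(b,c)\big),\label{left}\\
2m\,\PP(k\leq T_n<k+2r)&=\sum_{(b,c)\in Q\cup(-Q)}\PP(T_{n-1}=b+c).\label{right}
\end{align}
Call a set of cells \textit{good} if it contributes no more to \eqref{left} than to \eqref{right}. We shall partition the cells into good sets.

Since $f(v)=1$, we have
\begin{equation}\label{sides}
f>c\ \text{ on }W(b,c)\text{ if }b>0,\qquad f<c\ \text{ on }W(b,c)\text{ if }b<0.
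\end{equation}
We claim that distinct cells $(b,c)\leq(b',c')$ have disjoint pieces. If $b<0<b'$, this follows from \eqref{sides}. The case $b'<0$ reduces by reflection to the case $b>0$, so let $b>0$. If $c=c'$, the pieces are translates of $A_b$ and $A_{b'}$ by the same vector. If $c<c'$, then on $W(b',c')$ we have
$$g>M_{b'}-2\rho+(c'-k+1)\|v\|\geq M_b+(c-k+1)\|v\|=\max_{W(b,c)}g.$$
The claim follows. Thus the contribution of a chain of cells to \eqref{left} is the probability that $S_{n-1}$ lies in the union of its pieces.

\medskip
\noindent\textit{Step 2: hooks far from the origin.} Partition $Q$ into the translated hooks, again denoted by $H_h$, $0\leq h<\min(r,m)$. The labels on $H_h$ run in steps of $2$ from
$$k_h=k-m+1+2h\qquad\text{to}\qquad l_h=k+m+2r-3-2h.$$
On $H_h$ we have $c\geq k_h-1$, so by \eqref{sides} we have $f>k_h-1$ on all its pieces. Put $q=\max(0,m-k+1)$, and note that $q\leq m$. If $h\geq q$, then $k_h\geq1$. The induction hypothesis, with $k_h$ and $|H_h|$ in place of $k$ and $r$, then shows that $H_h$ is good. By symmetry so is $-H_h$.

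This finishes the proof if $q=0$. Assume now that $q\geq1$, so that $k_h=2-q+2h$. With $p=\min(q,r)$, the remaining cells form the set
$$Z=\bigcup_{0\leq h<p}\big(H_h\cup(-H_h)\big).$$

\medskip
\noindent\textit{Step 3: the labels of $Z$.} For $\lambda\equiv q\pmod2$ let $N(\lambda)$ be the number of cells of $Z$ with label $\lambda$. Clearly $N(-\lambda)=N(\lambda)$. We show that
\begin{equation}\label{unimodal}
N(\lambda+2)\leq N(\lambda)\qquad\text{for }\lambda\geq0.
\end{equation}
Every $l_h$ is positive, so for $\lambda\geq0$
$$N(\lambda)=\#\{0\leq h<p:\ k_h\leq\lambda\leq l_h\}+\#\{0\leq h<p:\ k_h\leq-\lambda\}.$$
Replace $\lambda$ by $\lambda+2$. The second term does not increase. The first term increases by at most $1$, and only if $k_h=\lambda+2$ for some $h<p$. In that case $2h-q=\lambda\geq0$, so $h'=q-1-h$ satisfies $0\leq h'<h$ and $k_{h'}=-\lambda$. The second term then drops by $1$. This proves \eqref{unimodal}.

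\medskip
\noindent\textit{Step 4: cutting $Z$ into symmetric chains.} In this step $b$ ranges over the odd integers with $|b|<2r$. The cells of $Z$ with first coordinate $b$ have second coordinates $\alpha(b),\alpha(b)+2,\ldots,\beta(b)$. For $b>0$ we have
$$\alpha(b)=1-q,\qquad
\beta(b)=\begin{cases}q-1&\text{if }b\leq2r-1-2q,\\ k+m-2&\text{otherwise,}\end{cases}$$
and $\alpha(-b)=-\beta(b)$, $\beta(-b)=q-1$. Since $k+m-2\geq q-1$, both $\alpha$ and $\beta$ are non-decreasing.

The pair $(b,\lambda-b)$ belongs to $Z$ if and only if $b+\alpha(b)\leq\lambda\leq b+\beta(b)$. Both bounds grow by at least $2$ when $b$ grows by $2$. For $N(\lambda)>0$ let $e(\lambda)$ be the largest $b$ with $b+\alpha(b)\leq\lambda$. It follows that the cells of $Z$ with label $\lambda$ have first coordinates $e(\lambda)-2j$, $0\leq j<N(\lambda)$. It also follows that $e(\lambda+2)-e(\lambda)\in\{0,2\}$ whenever both are defined. Hence the sets
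$$C_j=\big\{\big(e(\lambda)-2j,\ \lambda-e(\lambda)+2j\big):\ N(\lambda)>j\big\},\qquad j\geq0,$$
partition $Z$. By \eqref{unimodal} and symmetry, the labels on a non-empty $C_j$ form the set $I_{|C_j|}$, each occurring once. Cells of $C_j$ with consecutive labels differ by $(2,0)$ or $(0,2)$, so $C_j$ is a chain. By Step 1 and by \eqref{uniform} for $S_{n-1}$ with $L=|C_j|$, the set $C_j$ is good. This completes the induction.
\end{proof}

\noindent\textbf{Remark.} The assumption $\|v_i\|\leq1$ entered both proofs only through $f$. So Theorems~\ref{main} and \ref{several} hold for all $v_i$ with $\|v_i\|\geq\rho$, if $D(A)$ in \eqref{maineq} and in Theorem~\ref{several} is replaced by any $D\geq0$ for which some linear functional satisfies $|f(v_i)|\leq1$ for all $i$ and $f\geq D$ on $A$.

\begin{proof}[Proof of Theorem~\ref{nonsym}]
We may assume that $E$ has finite dimension. Let $k\in[\|x\|,\|x\|+2)$ have the parity of $T_n$, and choose a functional $f$ of norm at most $1$ with $f(x)=\|x\|$. Order $E$ by the value of $f$, breaking ties lexicographically in a fixed basis. This total order is invariant under translations. List $V_i$ in increasing order as $y_i(t)$, $t\in I_{m_i}$. Then
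$$\mathcal F=\Big\{u\in\Omega_n:\ \sum_iy_i(u_i)=x\Big\}$$
is an antichain. The function $w(u)=\sum_if(y_i(u_i))$ is non-decreasing on $\Omega_n$ and equals $\|x\|$ on $\mathcal F$. We have to show that $|\mathcal F|$ is at most the number of points of level $k$.

Let $e_1,\ldots,e_n$ be the standard basis of $\ZZ^n$. For $\mathcal G\subset\Omega_n$ let $\nabla\mathcal G$ and $\Delta\mathcal G$ consist of the points of $\Omega_n$ of the form $u+2e_i$ and $u-2e_i$, respectively, with $u\in\mathcal G$. We first prove two shadow inequalities:
\begin{align}
|\nabla\mathcal G|&\geq|\mathcal G|\qquad\text{if }w>\sigma\text{ on }\mathcal G,\label{up}\\
|\Delta\mathcal G|&\geq|\mathcal G|\qquad\text{if }\sigma>0\text{ on }\mathcal G.\label{down}
\end{align}
For an integer $t$ put
$$c_i(t)=\sum_{\tau\in I_{m_i},\ \tau>t}\big(\tau-f(y_i(\tau))\big).$$
Condition \eqref{major} gives $c_i(t)\geq0$. Also $c_i(m_i-1)=0$, and $c_i(-m_i-1)=0$ by \eqref{major} with $J=V_i$. On the Euclidean space $\RR^{\Omega_n}$ with orthonormal basis $(\delta_u)$ define operators $U_i$ by the first of the formulas
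$$U_i\delta_u=\sqrt{c_i(u_i)}\;\delta_{u+2e_i},\qquad U_i^*\delta_u=\sqrt{c_i(u_i-2)}\;\delta_{u-2e_i}.$$
The second formula then gives the adjoint. A term whose index leaves $\Omega_n$ has coefficient zero and is omitted. For $i\neq j$ the operators $U_i^*$ and $U_j$ act on different coordinates and commute, while
$$(U_i^*U_i-U_iU_i^*)\delta_u=\big(c_i(u_i)-c_i(u_i-2)\big)\delta_u=\big(f(y_i(u_i))-u_i\big)\delta_u.$$
Therefore $U=U_1+\cdots+U_n$ satisfies, for every $\xi\in\RR^{\Omega_n}$,
\begin{equation}\label{comm}
\|U\xi\|_2^2-\|U^*\xi\|_2^2=\sum_{u\in\Omega_n}\big(w(u)-\sigma(u)\big)\xi_u^2.
\end{equation}
If $w>\sigma$ on $\mathcal G$, then by \eqref{comm} the operator $U$ is injective on the vectors supported on $\mathcal G$. It maps them to vectors supported on $\nabla\mathcal G$, and comparing dimensions gives \eqref{up}. The same construction with $0$ in place of each $f(y_i(\tau))$ gives \eqref{comm} with $w=0$. If $\sigma>0$ on $\mathcal G$, the resulting $U^*$ is injective on the vectors supported on $\mathcal G$, and \eqref{down} follows.

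It remains to move the antichain to level $k$ by Sperner's classical argument. Suppose that an antichain on which $w\geq\|x\|$ has lowest level $j<k$, and let $\mathcal G$ be its part of level $j$. Then $j\leq k-2<\|x\|$, so \eqref{up} applies. Replace $\mathcal G$ by $\nabla\mathcal G$. No point of $\nabla\mathcal G$ is equal to or below one of the remaining points, since we started from an antichain. None is strictly above one of them, since their levels are at least $j+2$. We thus get an antichain which is at least as large, on which still $w\geq\|x\|$, and whose lowest level is higher. After finitely many steps all levels are at least $k$.

Now, as long as the highest level exceeds $k$, replace the part $\mathcal G$ on that level by $\Delta\mathcal G$. In the same way this gives an antichain, and it is at least as large by \eqref{down}, as $k\geq0$. We end with a set of at least $|\mathcal F|$ points of level $k$.
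\end{proof}

\begin{proof}[Proof of Corollary~\ref{nonlinear}]
After the reduction to uniform variables, it suffices to check \eqref{major} for $V=\varphi(I_m)$, where $\varphi$ is odd and injective and $\|\varphi(t)\|\leq|t|$. Let $K\subset I_m$ have $j$ elements, and let $K'=\{t\in K:\ -t\notin K\}$ have $j'$ elements. Then $j'\leq\min(j,m-j)$, and the numbers $|t|$ with $t\in K'$ are distinct elements of $I_m$. As $\varphi$ is odd,
$$\Big\|\sum_{t\in K}\varphi(t)\Big\|=\Big\|\sum_{t\in K'}\varphi(t)\Big\|\leq\sum_{t\in K'}|t|\leq j'(m-j')\leq j(m-j).$$
So Theorem~\ref{nonsym} applies.
\end{proof}

\section{Open questions}

Theorem~\ref{several} is sharp at the thresholds it treats. Between them the example following it shows that equal weights need not be extremal. A similar dependence on parity occurs in the problem for set systems \cite{LW}.

\medskip
\noindent\textbf{Question 1.} Let $k\geq2$ have the parity of $T_n$ and let $r\geq2$. What is the best bound in Theorem~\ref{several} if one assumes only $D(A)>k-2$?

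\medskip
Theorem~\ref{nonsym} dispenses with symmetry, but its proof counts points and so needs uniform distributions. One may ask whether a bound on the atoms can take their place. The simplest case is the following.

\medskip
\noindent\textbf{Question 2.} Let $Y_1,\ldots,Y_n$ be independent real random variables with mean zero, with $|Y_i|\leq1$, and with no atom larger than $1/2$. Let $k\geq0$ be an integer with $n+k$ even. Is it true that $\PP(Y_1+\cdots+Y_n=x)\leq\binom{n}{(n+k)/2}/2^n$ for all $x\geq k$?

\begin{thebibliography}{99}

\bibitem{Erdos} P. Erd\H os, On a lemma of Littlewood and Offord, \textit{Bull. Amer. Math. Soc.} 51 (1945), 898--902.

\bibitem{Kleitman} D. J. Kleitman, On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors, \textit{Adv. Math.} 5 (1970), 155--157.

\bibitem{DJS} D. Dzindzalieta, T. Ju\v skevi\v cius and M. \v Sileikis, Optimal probability inequalities for random walks related to problems in extremal combinatorics, \textit{SIAM J. Discrete Math.} 26 (2012), 828--837.

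\bibitem{DJ} D. Dzindzalieta and T. Ju\v skevi\v cius, A non-uniform Littlewood-Offord inequality, \textit{Discrete Math.} 343 (2020), 111891. Conjecture 1 is quoted from arXiv:1910.10041.

\bibitem{LX} K. Luh and D. Xiang, A nonuniform Littlewood-Offord inequality for all norms, arXiv:2008.12341.

\bibitem{Milner} E. C. Milner, A combinatorial theorem on systems of sets, \textit{J. London Math. Soc.} 43 (1968), 204--206.

\bibitem{Jones} L. Jones, On the distribution of sums of vectors, \textit{SIAM J. Appl. Math.} 34 (1978), 1--6.

\bibitem{LR} I. Leader and A. J. Radcliffe, Littlewood-Offord inequalities for random variables, \textit{SIAM J. Discrete Math.} 7 (1994), 90--101.

\bibitem{JK} T. Ju\v skevi\v cius and V. Kurauskas, On Littlewood-Offord theory for arbitrary distributions, arXiv:1912.08770.

\bibitem{MM} A. Marsiglietti and J. Melbourne, A note on the Littlewood-Offord problem for discrete log-concave distributions, arXiv:2510.25869.

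\bibitem{LW} Y. Li and Y. Wu, Proof of Frankl's conjectures on $k$-Sperner families with bounded unions, arXiv:2612.34910.

\bibitem{BTK} N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk, On the set of divisors of a number, \textit{Nieuw Arch. Wiskunde} (2) 23 (1951), 191--193.

\bibitem{Stanley} R. P. Stanley, Weyl groups, the hard Lefschetz theorem, and the Sperner property, \textit{SIAM J. Algebraic Discrete Methods} 1 (1980), 168--184.

\bibitem{Proctor} R. A. Proctor, Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property, \textit{SIAM J. Algebraic Discrete Methods} 3 (1982), 275--280.

\end{thebibliography}

\end{document}
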